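# How Much Data Is Needed to Identify a Fourier-Neural Recurrent Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koplon and Sontag identify a recurrent network with $n$ neurons and activation $\exp(ix)$ from $n^2+O(n)$ output values. They assume an arithmetic condition R(B) on the input weights, and they reset the network for nearly every measurement. This paper shows that giving up either feature costs a factor of at least $2-o(1)$. We consider complex weights of unrestricted size satisfying their other hypotheses, and real input sequences fixed in advance, with the output counted at every time step. Without R(B), the least number of outputs that identifies all such networks is $(2+o(1))n^2$. With R(B), the same lower bound holds unless at least $(1-o(1))n^2$ resets are used. The lower bounds hold for every choice of input sequences, of any lengths.

Keywords: recurrent neural networks, identification, experiment design, aliasing

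## 1 Introduction

Under mild assumptions, the input/output behavior of a recurrent network determines its weights [1]. An experimenter sees only a finite part of this behavior, so one would like to know how small that part can be.

Koplon and Sontag [7] gave an explicit identification procedure for networks with activation $\exp(ix)$. It uses about $n^2$ outputs, which is also the number of weights to leading order. The procedure takes complex logarithms, and a hypothesis called R(B) ensures that their branches are determined. The authors suggest that R(B) could be removed by varying the inputs. They also propose using longer and less special input sequences.

We determine how far these suggestions can be carried. Condition R(B) can be removed, but any fixed set of real input sequences that does so needs asymptotically twice as many outputs. Even under R(B), this factor of two can be avoided only by using about $n^2$ separate runs.

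### Comparison With Earlier Bounds

Sontag [10] proved that $2r+1$ generic experiments separate all distinguishable members of an analytic family with $r$ parameters, and constructed families for which this is optimal. The upper bound was extended in [2] and applied to feedforward tanh networks in [5]. Sarangi et al. [9] show that a bound of this type is tight for feedforward networks when the analytic activation may be chosen for the purpose.

These results do not say what the best experiments can achieve for a given model. Special inputs can do much better than $2r+1$, as the procedure of [7] illustrates. For the model of [7], the only earlier lower bound that we know is the parameter count, $n^2+O(n)$. We raise it to $(2-o(1))n^2$ for all designs, including specially structured ones.

### The Approach Here

Given the inputs, we construct two networks that they fail to separate. We first allow an artificial small perturbation of the state after each input sequence. We show that, for an open set of perturbations, the effect on the outputs can be cancelled by adjusting the weights. Kronecker's theorem then lets us produce such a perturbation by a large change in the weights themselves.

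The combination of Kronecker's theorem with transversality is familiar from work on exponential sum equations [4, 12]. Aliasing in exponential sums is studied in [3], and Example 2.6 of [11] uses the periodicity of the sine to defeat any $r$ experiments. The main work here is to obtain enough transversality on an arbitrary tree of input sequences. Two constructions are needed, depending on how much the tree branches.

## 2 Main Results

An *exp-system* is given by

$$x(t+1)=\vec\sigma(Ax(t)+Bu(t)),\qquad y(t)=Cx(t),\qquad x(0)=x_0, \tag{1}$$

where $\vec\sigma$ applies $\sigma(x)=\exp(ix)$ to each coordinate. Here $A\in\mathbb C^{n\times n}$, $B,x_0\in\mathbb C^n$, and $C\in\mathbb C^{1\times n}$. Inputs are real scalars.

Let $\mathcal F_n$ be the class of systems satisfying the first two hypotheses of [7, Theorem 1]:

1. the entries $b_j$ of $B$ satisfy $0<|b_1|<\dots<|b_n|$ and are distinct modulo $2\pi$;
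2. no entry of $C$ vanishes.

Let $B_\sigma$ be the matrix with entries $\sigma(lb_k)-1$, for $1\le l\le n+1$ and $1\le k\le n$. Let $\mathcal R_n$ be the subclass of $\mathcal F_n$ on which

$$B_\sigma d\in\mathbb Z^{n+1},\ d\in\mathbb C^n\quad\Longrightarrow\quad d=0. \tag{R(B)}$$

This is the form in which the condition is used in [7, Remark 4.1].

A *design* is a finite list of input words, called *runs*. Each run starts from $x_0$, and the output is read after every step. We identify the design with the set $T$ of nonempty prefixes of its runs. Its *size* $|T|$ counts the outputs obtained without repetition, and is at most the total length of the runs. The design *identifies* a class if any two members with the same outputs on $T$ have the same $A,B,C$.

**Theorem 1** *Let $n\ge14$ and $H=n-2\lceil\sqrt n\rceil-2$. Let $T$ be a design with at most $2H^2$ words of length two or more.*

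*(a) There are two systems in $\mathcal F_n$ with $x_0=0$, the same $B$ and $C$, and different $A$, whose outputs agree on $T$.*

*(b) If $T$ has at most $H^2$ runs, both systems can be taken in $\mathcal R_n$.*

Words of length one are not counted. So part (a) also applies to any $2H^2$ two-step experiments of which only the final outputs are counted.

**Theorem 2** *Let $n\ge2$. Some design of size at most $2n^2+6n+2$ identifies $\mathcal F_n$, and some design of size at most $n^2+6n+2$ identifies $\mathcal R_n$. Both use only words of length at most two.*

Theorem 1 is the main result and is proved in Sections 3–5. Theorem 2 is proved in Section 6 by combining the methods of [7] and [10]. It implies that the two systems in Theorem 1 have different input/output behaviors.

**Corollary 2.1** *The least size of a design that identifies $\mathcal F_n$ is $2n^2+O(n^{3/2})$. For $\mathcal R_n$ it is $n^2+O(n)$.*

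The remaining lower bound, for $\mathcal R_n$, is the parameter count. With $B,C,x_0$ fixed, an identifying design gives a continuous injection $\mathbb C^{n^2}\to\mathbb C^{|T|}$, so $|T|\ge n^2$.

## 3 Preliminary Lemmas

We use two classical facts.

*Kronecker's theorem* [6, Chapter XXIII]. If the entries of $s\in\mathbb R^N$ are linearly independent over $\mathbb Q$, then the real multiples of $s$ are dense modulo $\mathbb Z^N$. If the entries together with $1$ are independent, then the integer multiples are dense. In both cases the multiplier may be required to be arbitrarily large.

*Descartes' rule* [8, Part V]. A nonzero real exponential sum with $k$ terms has at most $k-1$ real zeros, counted with multiplicity. In particular, for distinct reals $\beta_j$ and distinct reals $u_l$, every square submatrix of $(e^{\beta_ju_l})$ is invertible.

Fix a nonempty $T$ as in Theorem 1, and view it as a tree rooted at the empty word $\emptyset$. Let $k_w$ be the number of children $wu\in T$ of a word $w$. Let $I$ be the set of nonempty words that have children. The hypothesis says that

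$$\sum_{w\in I}k_w\le2H^2. \tag{2}$$

Put $K=\lceil\sqrt n\rceil$ and $h=n-1$. Then $h=H+2K+1$ and $K\le H\le K^2$. We write $[r]=\{1,\dots,r\}$, $e_j$ for coordinate vectors, and $\odot$ for the entrywise product.

All the systems that we construct have $x_0=0$, $C=(1,\dots,1)$, and

$$iA=\begin{pmatrix}a&0\\ \tau&M\end{pmatrix},\qquad iB=(\beta_0,\dots,\beta_h)^T,\qquad 0<\beta_0<\dots<\beta_h,$$

where $a\in\mathbb R$, $\tau\in\mathbb C^h$, and $M\in\mathbb C^{h\times h}$. They belong to $\mathcal F_n$. We refer to such a system by the pair $(\tau,M)$.

Write the state after the word $w$ as $(\phi(w),z(w))$, and let $v(u)=(e^{\beta_ju})_{j\in[h]}$. Then $\phi(\emptyset)=0$, $z(\emptyset)=0$, and

$$\phi(wu)=e^{a\phi(w)+\beta_0u},\qquad z(wu)=v(u)\odot g(w),\qquad g(w)=\exp\big(\tau\phi(w)+Mz(w)\big).$$

The output after $wu$ is $\phi(wu)+v(u)^Tg(w)$.

**Lemma 3.1** One can choose $a,\beta_0,\dots,\beta_h$ so that R(B) holds and the numbers $\phi(w)$, $w\in T$, are linearly independent over $\mathbb Q$.

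*Proof.* Let $L$ bound the absolute values of the letters in $T$. Let $\beta_0\to\infty$ with $a=\exp(\beta_0^2)$. Then $\phi(w)\ge e^{-L\beta_0}$ for $w\in T$. We claim that, for distinct words $pu$ and $p'u'$ in $T$,

$$\log\phi(pu)-\log\phi(p'u')=a\big(\phi(p)-\phi(p')\big)+\beta_0(u-u')$$

tends to $+\infty$ or to $-\infty$. This is clear if $p=p'$. Otherwise, $\phi(p)-\phi(p')$ eventually has constant sign and modulus at least $\frac12e^{-L\beta_0}$. This follows by induction on length, or directly if one of $p,p'$ is empty. So the first term dominates, proving the claim.

Thus the $\phi(w)$ are linearly independent analytic functions of $(a,\beta_0)$. Their values are therefore independent over $\mathbb Q$ for almost every $(a,\beta_0)$.

For almost every $\beta$, the numbers $e^{\beta_j}$ are also algebraically independent. Then the coefficients $p_0,\dots,p_n$ of $\prod_j(X-e^{\beta_j})$ are independent over $\mathbb Q$. Suppose $B_\sigma d$ is an integer vector. Taking successive differences shows that

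$$f_l=\sum_jd_j(e^{\beta_j}-1)e^{l\beta_j},\qquad 0\le l\le n,$$

are integers. They satisfy $\sum p_lf_l=0$, so they all vanish. Hence $d=0$. ∎

Fix such a choice. The next lemma supplies the transversality for both constructions.

**Lemma 3.2** Let $r,r'\le h$. For each $w\in I$, let $U_w$ be a finite set of reals, and let $J_w\subseteq\hat J_w\subseteq[r]$ satisfy $|\hat J_w|=|J_w|+|U_w|$. Assume that each index belongs to at most $r'$ of the sets $\hat J_w$. Then for $M=0$ and almost every $\tau\in\mathbb R^h$, the linear forms

$$X\mapsto\big(Xz(w)\big)_j\quad(w\in I,\ j\in J_w),\qquad X\mapsto z(wu)^TXz(w)\quad(w\in I,\ u\in U_w)$$

are independent on the space of $h\times h$ matrices supported on $[r]\times[r']$.

*Proof.* Identify the forms with the tensors $e_j\otimes z(w)$ and $z(wu)\otimes z(w)$ in $\mathbb C^r\otimes\mathbb C^{r'}$, dropping unused coordinates. Call these the *tensors of $w$*. Call $e_j\otimes z(w)$, for $j\in\hat J_w$, its *model tensors*.

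At first we treat the $g(w)$, $w\in I\cup\{\emptyset\}$, as independent complex vectors, with $z(wu)=v(u)\odot g(w)$. Independence for one choice of these vectors implies independence *generically*, that is, outside a proper algebraic set.

We start with an observation. If $Z\subseteq\mathbb C^{r'}$ is a subspace of codimension at least $k$, and $u_1,\dots,u_k$ are distinct reals, then the vectors $v(u_l)\odot g$ are generically independent modulo $Z$. To see this, choose $k$ coordinate vectors independent modulo $Z$, let $g$ be their sum, and apply Descartes' rule.

We prove the following by induction on $d$.

*Claim.* Let $Z_1,\dots,Z_r$ be any subspaces of $\mathbb C^{r'}$ with

$$\operatorname{codim}Z_j\ge\#\{w\in I:\ |w|\le d,\ j\in\hat J_w\}.$$

Then the tensors of the words of length less than $d$, together with the model tensors of the words of length $d$, are generically independent modulo $\bigoplus_je_j\otimes Z_j$.

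For $d=0$ there are no tensors. Let $d\ge1$. Apply the observation successively to the parents $p$ of length $d-1$. It shows that, for generic $g(p)$ and each $j$, the vectors $z(w)$ with $|w|=d$ and $j\in\hat J_w$ are independent modulo $Z_j$. Let $Z'_j$ be the span of these vectors and $Z_j$. It depends only on the $g(p)$ with $|p|=d-1$. It remains to find a choice for which the tensors of all shorter words are independent modulo $\bigoplus e_j\otimes Z'_j$. For $d=1$ there are none.

For $d\ge2$, take a sequence of these generic choices in which each $g(p)$ tends to the indicator vector of $\hat J_p\setminus J_p$. Grassmannians are compact, so along a subsequence each $Z'_j$ converges to a subspace $Z^*_j$ of the same dimension. By Descartes' rule, the limiting tensors of $p$ are obtained from its model tensors by an invertible linear substitution.

The $Z^*_j$ satisfy the hypothesis of the claim for $d-1$. So we can fix the vectors $g$ at words of length at most $d-2$ in such a way that the required independence holds in the limit. Independence is an open condition, so it also holds far enough along the subsequence. This proves the claim.

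Now take $d$ large and all $Z_j=0$. We obtain a choice of the $g(w)$, with no zero entries, for which all the tensors are independent. Multiplying every $g(w)$ by the same invertible diagonal matrix preserves independence, so we may assume $g(\emptyset)=(1,\dots,1)^T$. With this value fixed, some maximal minor is a nonzero polynomial in the $g_j(w)$, $w\in I$.

Finally, substitute $g_j(w)=e^{\tau_j\phi(w)}$. By Lemma 3.1, distinct monomials become exponentials of distinct linear forms in $\tau$. The minor is therefore a nonzero analytic function of $\tau\in\mathbb R^h$. ∎

**Remark 3.3** Suppose the sizes $|\hat J_w|$ are prescribed, each at most $r$, with sum at most $rr'$. Then the sets can be chosen so that each index is used at most $r'$ times: deal out the $r$ indices in cyclic order, giving a consecutive block to each word. □

## 4 The Basic Construction

### Perturbing the State

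Given $\rho\in\mathbb C$, a matrix $D$, and vectors $\zeta(w)\in\mathbb C^h$ for $w\in I$, define a second recursion by $z^*(\emptyset)=\zeta(\emptyset)=0$ and

$$z^*(wu)=v(u)\odot g^*(w),\qquad g^*(w)=\exp\big(\tau\phi(w)+(M+\rho D)z^*(w)+\rho\zeta(w)\big). \tag{3}$$

For general $\zeta$ this does not come from an exp-system.

For $w\in I$, let $E_w$ be the matrix with rows $v(u)^T$, $wu\in T$. If $k_w>h$, keep only $h$ of these rows, which already form an invertible matrix. Put

$$G_w=\rho^{-1}E_w\big(g^*(w)-g(w)\big).$$

This extends to an entire function of the parameters, since $g^*=g$ when $\rho=0$. If all the $G_w$ vanish, the two recursions give the same outputs on $T$. Words of length one need no equation, because $g^*(\emptyset)=g(\emptyset)$.

At $\rho=0$ we have $G_w=E_w(g(w)\odot\ell(w))$, where $\ell(\emptyset)=0$ and, for $w=pu$,

$$\ell(w)=\zeta(w)+Dz(w)+M\big(\ell(p)\odot z(w)\big).$$

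We shall choose a real $\tau$, real vectors $\kappa_w\in\ker E_w$, and a large real number $\Lambda$. Put $\kappa_\emptyset=0$. The *reference point* is

$$\rho=0,\qquad M=D=0,\qquad \zeta=\eta,\qquad\text{where }\ g(w)\odot\eta(w)=\Lambda^{|w|}\kappa_w .$$

The vectors $\eta(w)$ are real, and every $G_w$ vanishes at this point. There the differential of $g(w)$ with respect to $M$ is $g(w)\odot\dot Mz(w)$. So the differential of $G_w$ in the direction $(\dot M,\dot D,\dot\zeta)$, for $w=pu$, is

$$E_w\Big[\Lambda^{|w|}\kappa_w\odot\dot Mz(w)+g(w)\odot\Big(\dot\zeta(w)+\dot Dz(w)+\Lambda^{|w|-1}\dot M\big(\kappa_p\odot v(u)\big)\Big)\Big]. \tag{4}$$

By Descartes' rule, if $k_w<h$, then any set of $k_w+1$ indices is the exact support of a real vector in $\ker E_w$.

### Dividing the Designs

Call $w\in I$ *wide* if $k_w>H$. By (2), there are fewer than $2H$ wide words. Let $W_0$ be the smallest subset of $I$ with the following properties:

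- it contains the wide words;
- it contains the parent $p$ of any of its members whenever $p\ne\emptyset$ and $k_p>K$.

Every member of $W_0$ has more than $K$ children. Put

$$\Delta=\sum_{w\in W_0}(k_w-1).$$

The tree has $1+\sum_{w\in I\cup\{\emptyset\}}(k_w-1)>\Delta$ leaves. So a design with at most $H^2$ runs has $\Delta<H^2$. Theorem 1 therefore follows from the next proposition and Proposition 5.1.

**Proposition 4.1** If $\Delta<H^2$, there are two systems in $\mathcal R_n$ as in Theorem 1(a).

*Proof.* We divide the equations $G_w=0$ between the unknowns $D$ and $M$. First,

$$\sum_{w\in W_0}k_w\le(1+1/K)\Delta\le H^2+HK\le h^2 .$$

Start with $W=W_0$. As long as $W\ne I$ and $\sum_Wk_w<H^2$, add to $W$ a shortest word of $I\setminus W$. Each step increases the sum by at most $H$. At the end, by (2),

$$\sum_{w\in W}k_w\le h^2,\qquad\sum_{w\in I\setminus W}k_w\le H^2.$$

Call $p\in I\setminus W$ a *boundary word* if it has a child in $W$. The parent of an added word is empty or lies in $W$, so this child lies in $W_0$. Hence $k_p\le K$. Also, for some wide word, $p$ is its longest prefix outside $W_0$. So there are fewer than $2H$ boundary words.

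For each $w\in I\setminus W$, choose a set $J_w$ of size $k_w$. Use the $2K$ indices $H+1,\dots,h-1$ for the boundary words, and the indices $[H]$ for the others. By Remark 3.3, we can use each index at most $H$ times. Let $\kappa_w$ have support $J_w\cup\{h\}$. For $w\in W$, let $\kappa_w=0$.

Let $D$ be unrestricted, and let $M$ be supported on $[h-1]\times[H]$. We show that the differential of $(G_w)_{w\in I}$ with respect to $(M,D)$ is onto at the reference point.

Suppose $w=pu\in W$. Then $\kappa_p$ is zero or supported outside $[H]$, so (4) reduces to

$$E_w\big(g(w)\odot\dot Dz(w)\big).$$

The entries of these vectors have the form $z(wu')^T\dot Dz(w)$. They are independent for almost every $\tau$, by Lemma 3.2 and Remark 3.3 with $r=r'=h$.

Suppose $w\notin W$. Divide (4) by $\Lambda^{|w|}$ and let $\Lambda\to\infty$. The limit is

$$E_w\big(\kappa_w\odot\dot Mz(w)\big).$$

Since row $h$ of $\dot M$ vanishes, this is an invertible linear image of $\big((\dot Mz(w))_j\big)_{j\in J_w}$. These forms are independent for almost every $\tau$, by Lemma 3.2 with $r=h-1$ and $r'=H$.

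The first family involves only $\dot D$ and the second only $\dot M$. Fix a $\tau$ that works for both. The differential is then onto for all large $\Lambda$, and we fix such a $\Lambda$. By the implicit function theorem, the equations $G_w=0$ have a solution $(M,D)$ for every $(\rho,\zeta)$ near $(0,\eta)$.

Fix $\rho=i\epsilon$ with $\epsilon>0$ small. Apply Lemma 3.1 and Kronecker's theorem in each coordinate. We obtain a nonzero $\theta\in\mathbb R^h$, and real vectors $\zeta(w)$ as close to $\eta(w)$ as we wish, such that

$$\theta\phi(w)\equiv\epsilon\zeta(w)\pmod{2\pi\mathbb Z^h},\qquad w\in I.$$

Take the corresponding solution $(M,D)$. On $T$, the recursion (3) is now that of the exp-system $(\tau+i\theta,\,M+i\epsilon D)$. This system differs from $(\tau,M)$ and has the same outputs on $T$. The vector $B$ has not changed, so both satisfy R(B). ∎

## 5 Construction for Highly Branched Designs

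When $\Delta$ is large, there may be too many equations for $D$. We use instead two systems

$$(\tau,M)\qquad\text{and}\qquad(\tau,\,M+2\pi i\,q\delta^T),\qquad q\in\mathbb Z^h,\ \delta\in\mathbb R^h. \tag{5}$$

If their states agree at $w$ and $q\,\delta^Tz(w)$ is an integer vector, then their states agree at every child of $w$. One equation thus replaces $k_w$ equations. This saving compensates for having only one unknown matrix.

**Proposition 5.1** If $\Delta\ge H^2$, there are two systems in $\mathcal F_n$ as in Theorem 1(a).

The proof takes the rest of this section.

### Choosing the Equations

Let $S_0$ be the set of words in $I$ with more than $H$ proper descendants in $T$. It contains $W_0$ and is closed under taking nonempty prefixes.

By (2), a subset of $S_0$ in which no word is a prefix of another has fewer than $2H$ members. If two distinct words each had more than $H$ children in $S_0$, then discarding at most one of those children would leave such a subset of size at least $2H+1$. Hence:

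$(*)$ *At most one word has more than $H$ children in $S_0$, and it has fewer than $2H$ children in $S_0$.*

Call a word *crowded* if it is empty or has more than $H$ children in $I$. Nonempty crowded words lie in $S_0$. For each nonempty crowded word with fewer than $H$ children in $S_0$, add some of its other children in $I$ to bring that number to $H$. Call the enlarged set $S$. It is still closed under nonempty prefixes, and $(*)$ holds for $S$.

Call $w\in I$ *tied* if its parent is crowded, and *free* otherwise.

The unknowns are a matrix $M$ supported on $[H]\times[H]$, and a scalar $t_w$ for each free $w\notin S$. Put $t_w=0$ for all other words. In (3), take

$$D=0,\qquad\zeta(w)=\zeta_0(w)+t_w\omega,\qquad\text{with }\zeta_0(w)=0\text{ for }w\in S.$$

We impose the equations

$$g_j(p)=\gamma_j(p)\qquad(p\ne\emptyset\text{ crowded},\ j\in[H]), \tag{6}$$

$$\delta^Tz^*(w)=s(w)+\nu t_w\qquad(w\text{ free}), \tag{7}$$

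$$G_w=0\qquad(w\in I\setminus S). \tag{8}$$

Here $\beta_1,\dots,\beta_h,\tau,\delta,\gamma,s,\zeta_0,\omega,\rho,\nu$ are parameters. We extend the reference point of Section 4 by

$$t=0,\qquad\zeta_0=\eta,\qquad\omega=e_h,\qquad\nu=0,\qquad\delta=e_1+\dots+e_H,$$

and by the real values of $\gamma$ and $s$ for which (6) and (7) hold. The vectors $\kappa_w$ that define $\eta$ are chosen next.

### Solving the Equations

For crowded $w\in I$, let $U_w$ be empty and prescribe $|J_w|=H$. For every other $w\in I$, let $U_w=\{u:wu\in I\}$ and prescribe

$$|J_w|=\begin{cases}0&\text{if }w\in S,\\ k_w-1&\text{if }w\notin S\text{ is free},\\ k_w&\text{if }w\notin S\text{ is tied}.\end{cases}$$

In all cases $|J_w|+|U_w|\le H$. For $w\notin S$, this holds because $w$ has at least $k_w+|U_w|$ proper descendants.

Each nonempty crowded word has at least $H$ tied children in $S$, and $\sum|U_w|$ is the number of free words. Therefore

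$$\sum_{w\in I}\big(|J_w|+|U_w|\big)\le|S|+\sum_{w\in I\setminus S}k_w=\sum_{w\in I}k_w-\sum_{w\in S}(k_w-1)\le2H^2-\Delta\le H^2.$$

So we may choose sets $J_w\subseteq\hat J_w$ and a real $\tau$ for which the conclusion of Lemma 3.2 holds with $r=r'=H$.

Put $\kappa_w=0$ for $w\in S$. For $w\notin S$, let $\kappa_w$ have support $J_w\cup\{h-1,h\}$ if $w$ is free, and $J_w\cup\{h\}$ if $w$ is tied. Both supports have size $k_w+1$.

We now differentiate (6)–(8) with respect to $(M,t)$ at the reference point.

- Equations (6) give nonzero multiples of $(\dot Mz(p))_j$, for crowded $p\in I$ and $j\in J_p=[H]$.
- Equation (7) for $w=pu$ gives $z(pu)^T\dot Mz(p)$. Here we use that the rows of $\dot M$ outside $[H]$ vanish. There is no term in $\dot t$, since $\rho=\nu=0$.
- In (8), divide (4) by $\Lambda^{|w|}$ and use $\dot t'_w=\Lambda^{-|w|}g_h(w)\dot t_w$ as a coordinate. As $\Lambda\to\infty$ we obtain
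$$E_w\big(\kappa_w\odot\dot Mz(w)+\dot t'_we_h\big).$$
By Descartes' rule, this is an invertible linear image of the forms $(\dot Mz(w))_j$, $j\in J_w$, together with $\dot t'_w$ when $w$ is free.

The forms in $\dot M$ listed here are exactly those of Lemma 3.2, and the $\dot t'_w$ are separate coordinates. So the differential is onto for large $\Lambda$. Fix such a $\Lambda$. By the implicit function theorem, equations (6)–(8) have a solution $(M,t)$ for all parameter values sufficiently near the reference values.

### Choosing the Parameters

Keep $\delta_j=0$ for $H<j<h$. For crowded $p$ and $j\in[H]$, put $\alpha_j(p)=\delta_j\gamma_j(p)$, where $\gamma_j(\emptyset)=1$. Near the reference point these numbers are nonzero, and they can be used as coordinates in place of $\delta_1,\dots,\delta_H$ and $\gamma$.

So far $s(w)$ has been defined only for free words. For a tied word $w=pu$, define

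$$s(w)=\Phi_w+\delta_h\chi_w,\qquad\Phi_w=\sum_{j\le H}\alpha_j(p)e^{\beta_ju},\qquad\chi_w=e^{\beta_hu+\tau_h\phi(p)}. \tag{9}$$

Since row $h$ of $M$ vanishes, (6) implies that $\delta^Tz(w)=s(w)$ for every tied $w$.

**Lemma 5.2** There are real values of $\beta_1,\dots,\beta_h,\tau,\delta,\gamma,s$, arbitrarily near the reference values, such that

a. $s(w)$ is rational for all $w\in S$, and

b. the numbers $1$ and $s(w)$, $w\in I\setminus S$, are linearly independent over $\mathbb Q$.

*Proof.* For free words, $s(w)$ is an independent parameter and can be chosen last. So consider the tied words. Split $\Phi=(\Phi',\Phi'')$ and $\chi=(\chi',\chi'')$, with the first parts indexed by the tied words in $S$.

We claim that $\Phi'$ is a submersion as a function of $(\alpha,\beta_1,\dots,\beta_H)$. Suppose that a real combination $\sum\mu_{pu}\,d\Phi'_{pu}$ vanishes, and put $f_p(x)=\sum_u\mu_{pu}e^{xu}$. Then

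$$f_p(\beta_j)=0\quad\text{for all }p,\qquad\sum_p\alpha_j(p)f'_p(\beta_j)=0,\qquad j\in[H].$$

By Descartes' rule, $f_p=0$ whenever $p$ has at most $H$ children in $S$. By $(*)$, at most one $f_p$ remains, and it has fewer than $2H$ terms. The displayed equations give it $H$ double zeros, so it vanishes too. This proves the claim.

Let $\Psi$ be a local analytic right inverse of $\Phi'$ through the reference point. Choose a rational vector $s_0$ close to the reference value of $\Phi'$, and set

$$(\alpha,\beta_1,\dots,\beta_H)=\Psi(s_0-\delta_h\chi').$$

Then (a) holds on tied words for all $(\delta_h,\beta_h,\tau_h)$ in a small ball about their reference values. The other tied values form the vector

$$F=\Phi''\big(\Psi(s_0-\delta_h\chi')\big)+\delta_h\chi''.$$

At $\delta_h=0$ we have $\partial F/\partial\delta_h=\chi''-P\chi'$, where the matrix $P$ does not depend on $(\beta_h,\tau_h)$. The pairs $(u,\phi(p))$ are distinct for distinct words $pu$, so the $\chi_w$ are linearly independent functions of $(\beta_h,\tau_h)$. It follows that no nontrivial linear combination of the components of $F$ is constant. As $F$ is analytic, (b) holds on tied words at almost every point of the ball. ∎

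Fix values as in the lemma, and fix $\rho=2\pi i\epsilon$ with $\epsilon>0$ small. Let $Q$ be a common denominator of the $s(w)$, $w\in S$. By Kronecker's theorem, applied in each coordinate, there is $q\in Q\mathbb Z^h$ such that

$$q\,s(w)\equiv\epsilon\zeta_0(w)\pmod{\mathbb Z^h},\qquad w\in I, \tag{10}$$

where $\zeta_0(w)=0$ on $S$, and $\zeta_0(w)$ is as close to $\eta(w)$ as we wish off $S$. Choose the coordinate $q_h$ last, and so large that

$$\omega=q/q_h\qquad\text{and}\qquad\nu=\epsilon/q_h$$

are close to $e_h$ and $0$. All the parameters are now near their reference values. Let $(M,t)$ solve (6)–(8).

### Comparing the Outputs

The perturbation $\zeta$ vanishes on $S$, and $S$ is closed under nonempty prefixes. By induction, $g^*=g$ on $S\cup\{\emptyset\}$. In particular, $z^*(w)=z(w)$ for tied $w$. Together with (7) and (9), this gives

$$\delta^Tz^*(w)=s(w)+\nu t_w\qquad\text{for every }w\in I.$$

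By (10),

$$2\pi i\,q\,\delta^Tz^*(w)\equiv\rho\big(\zeta_0(w)+t_w\omega\big)=\rho\zeta(w)\pmod{2\pi i\mathbb Z^h}.$$

So, by induction on length, (3) gives the states on $T$ of the second system in (5). The outputs of the two systems agree at the children of words in $S\cup\{\emptyset\}$, because $g^*=g$ there. They agree at all other words by (8). The systems differ because $q$ and $\delta$ are nonzero. The $\beta_j$ are still positive and increasing, so both lie in $\mathcal F_n$.

This proves Proposition 5.1, and with it Theorem 1. ∎

## 6 Proof of the Upper Bounds

The following is a holomorphic version of the dimension count in [10].

**Lemma 6.1** Let $X$ be a countable disjoint union of open subsets of spaces $\mathbb C^k$, with $k\le d$. Let $f$ be holomorphic on $X\times\mathbb C$, with $f(x,\cdot)\not\equiv0$ for every $x$. Then there is a set of $d+1$ real numbers on which no $f(x,\cdot)$ vanishes identically.

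*Proof.* Suppose $u_1,\dots,u_l$ have been chosen so that the common zero set of the $f(\cdot,u_j)$ has dimension at most $d-l$. This set has countably many irreducible components. Pick a point $x$ in each, and choose a new real number $u_{l+1}$ that is not a zero of any of the corresponding functions $f(x,\cdot)$. The new equation lowers the dimension of every component. After $d+1$ steps the common zero set is empty. ∎

Apply the lemma, with $d=2n+1$, to the union of two families of functions of $u$:

$$\sum_j\tilde c_j\Big(\sigma\big((b_j+2\pi m_j)u\big)-\sigma(b_ju)\Big), \tag{11}$$

$$\sigma\Big(d_0+\sum_kd_k\sigma(b_ku)\Big)-1. \tag{12}$$

In both, the $b_j$ are nonzero and distinct modulo $2\pi$. In (11), all $\tilde c_j\ne0$ and $m\in\mathbb Z^n\setminus\{0\}$. In (12), $(d_1,\dots,d_n)\ne0$. None of these functions vanishes identically. We obtain a set $U$ of $2n+2$ reals.

Both designs contain the one-letter words in $\{0,\dots,2n-1\}\cup U$. For $\mathcal F_n$, add the words $uu'$ with $u\in U$ and $u'\in\{0,\dots,n-1\}$. For $\mathcal R_n$, let $u$ range over $\{0,\dots,n+1\}$ instead. The sizes are as stated in Theorem 2.

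Suppose that two systems in the class agree on its design. We mark the parameters of the second with primes.

### Finding B

Let $\xi=\vec\sigma(Ax_0)$ and $\tilde c_j=c_j\xi_j$. The output after one letter $u$ is $\sum_j\tilde c_j\sigma(b_ju)$. By the invertibility of Vandermonde matrices, agreement at $0,\dots,2n-1$ gives $\tilde c'=\tilde c$ and $B'=B+2\pi m$ for some $m\in\mathbb Z^n$, after renumbering. Agreement on $U$ forces $m=0$, by (11). The ordering by modulus shows that the renumbering was trivial.

### Finding C and A

Fix the first letter $u$ of a two-letter word in the design. Inverting a Vandermonde matrix in the second letter shows that, for each $j$, the number

$$c_j\,\sigma\Big(\sum_kA_{jk}\xi_k\sigma(b_ku)\Big)$$

is the same for both systems. So (12) vanishes at $u$, with $\sigma(d_0)=c_j/c'_j$ and $d_k=A_{jk}\xi_k-A'_{jk}\xi'_k$.

For the first design, the choice of $U$ gives $d_1=\dots=d_n=0$. For the second, comparison with $u=0$ gives $B_\sigma(d_1,\dots,d_n)^T\in2\pi\mathbb Z^{n+1}$, and R(B) gives the same conclusion. It follows in turn that $C=C'$, $\xi=\xi'$, and $A=A'$. This proves Theorem 2. ∎

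**Remark 6.2** In [7], the role of $U$ in finding $B$ is played by multiples of one irrational number $\lambda$. This leaves exceptional cases. Take $n=2$, $A=0$, $C=(1,1)$, and $b,\lambda>0$. The input weights $\{b,\ b+2\pi+2\pi/\lambda\}$ and $\{b+2\pi,\ b+2\pi/\lambda\}$ give outputs that differ by

$$e^{ibu}(e^{2\pi iu}-1)(e^{2\pi iu/\lambda}-1),$$

where $u$ is the last input. This vanishes on $\mathbb Z\cup\lambda\mathbb Z$. The set $U$ removes the ambiguity. □

## 7 Topics for Further Study

Our bounds for $\mathcal F_n$ differ by $O(n^{3/2})$, and we do not know whether the optimum is $2n^2+O(n)$. The proof of Proposition 5.1 uses the fact that intermediate outputs are counted. It remains open whether the same bound holds when long runs are free and only selected outputs are counted.

The systems constructed here have complex weights, some of which may be very large. Theorem 1 does not address real or a priori bounded weights, complex inputs, or inputs chosen adaptively. It would be useful to know how large the weights must be allowed to grow before the factor of two appears when the inputs are restricted to a fixed grid.

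## References

[1] Albertini, F., and E.D. Sontag, "Identifiability of discrete-time neural networks," *Proc. European Control Conference*, Groningen, 1993, pp. 460–465.

[2] Amir, T., S.J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," arXiv:2306.06529, 2023.

[3] Cuyt, A., and W.-s. Lee, "How to get high resolution results from sparse and coarsely sampled data," arXiv:1710.09694, 2017.

[4] Gallinaro, F., "Exponential sums equations and tropical geometry," *Selecta Mathematica* 29 (2023).

[5] Grohs, P., and M. Trödler, "Full rank and stable sampling of tanh networks," arXiv:2611.25867, 2026.

[6] Hardy, G.H., and E.M. Wright, *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press, 1979.

[7] Koplon, R., and E.D. Sontag, "Using Fourier-neural recurrent networks to fit sequential input/output data," *Neurocomputing* 15 (1997), pp. 225–248.

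[8] Pólya, G., and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[9] Sarangi, S., Y. Sverdlov, A. Dayan, H. Maron, and N. Dym, "Finite probes suffice: identifiability and universality for weight-space learning," arXiv:2609.33901, 2026.

[10] Sontag, E.D., "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Science* 12 (2002), pp. 553–583.

[11] Sontag, E.D., "When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined?," arXiv:2612.47474, 2026.

[12] Zilber, B., "Exponential sums equations and the Schanuel conjecture," *J. London Math. Soc.* 65 (2002), pp. 27–44.
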